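# Exact Convergence Rates of Normalized Parameter Estimation Laws under Smooth Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized estimation laws of Boveiri, Mohajerin Esfahani and Khosravi multiply the standard update by $V^{1/r-1}$, where $V$ is a control Lyapunov function (CLF). They are meant to speed up convergence when persistent excitation (PE) is absent. We ask what they do when PE is present. We consider smooth tracking loops with a parameter-independent CLF and a persistently exciting regressor whose rank is constant and smaller than the number of parameters. The standard law, $r=1$, then converges exponentially. For $1<r<2$, we prove that every solution either converges exponentially or has parameter error of exact order $t^{-(2-r)/(2r-2)}$ and tracking error envelope of exact order $t^{-r/(2r-2)}$. At $r=2$, the vanishing degree of the loop, the second alternative is that the estimate has no limit. Slow solutions fill an open set and almost all of the volume near the equilibrium. Under an explicit trace condition, they arise from almost every initial condition. We also determine the rates for a general class of monotone normalizations, all of which lose exponential convergence.

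## 1. Introduction

An adaptive controller learns unknown parameters while it steers a plant to a target. How fast it does so depends on excitation. With PE, the standard Lyapunov-based law makes the tracking error and the parameter error decay exponentially. Without PE, it usually guarantees only that the tracking error is square integrable and tends to zero.

Boveiri, Mohajerin Esfahani and Khosravi [1] strengthened the second guarantee. Multiplying the update by $V^{1/r-1}$ makes the power $2/r$ of the error integrable. The exponent $r$ may be raised up to a number that they call the *vanishing degree*, which equals $2$ when the regressor is nonzero on the target.

Their analysis and experiments concern stabilization. The same estimator may, however, be given a rich reference signal, and one would hope that normalization and excitation then reinforce each other. We show that normalization can instead destroy the exponential convergence that PE provides, and we compute the rate that remains.

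**Related works.** Three lines of research bear on this question.

(i) **The standard law under PE.** Exponential convergence is classical [2, 3], and strict Lyapunov functions are constructed in [4]. Jenkins et al. [5] find slow transients for large initial errors. The slowdown studied here takes place arbitrarily close to the equilibrium and lasts forever.

(ii) **Large constant gains.** For linear gradient estimators, a large gain can reduce the convergence rate [6, 7]. For each fixed gain, the rate is still exponential.

(iii) **Fractional powers of the error.** The closest work is that of Rueda-Escobedo and Moreno [8] on static linear regression. They show that PE does not guarantee finite-time convergence of fractional-power estimators when the parameter is a vector. That model has no plant in the loop. Here the plant and the estimator form an oscillator whose frequency diverges as the error vanishes. We know of no sharp rates for this closed loop.

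**Contributions.** For smooth loops with a parameter-independent CLF and a PE regressor of constant rank (Assumptions 1 and 2), we prove the following.

(i) **A classification of all solutions.** For $1<r\le2$, all solutions converge exponentially if and only if the regressor has full row rank at every instant. Each non-exponential solution has an exact polynomial rate if $r<2$, and fails to identify the parameters if $r=2$ (Theorem 2).

(ii) **Slow solutions are typical.** When the rank is deficient, exponential solutions occupy a vanishing fraction of small Lyapunov sublevel sets. Under a trace condition, they form a null set in the whole state space (Theorem 3).

(iii) **Extension to general normalizations.** For a class of monotone gains that are unbounded at zero error, the learning rate is determined by the *inverse* of the update nonlinearity (Theorem 4).

**Structure of the paper.** Section 2 treats a scalar example. Section 3 states the main results, and Section 4 extends them beyond power laws. Section 5 contains the proofs, Section 6 gives further examples, and Section 7 concludes.

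**Notation.** The Euclidean norm is $\|\cdot\|$, the Moore–Penrose inverse of $M$ is $M^+$, and $\operatorname{vol}$ is Lebesgue outer measure. Positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. In statements about $t\to\infty$, constants may depend on the solution. The parameter error is $\tilde\theta=\hat\theta-\theta$.

## 2. A Motivating Example and Preliminary Result

Let the plant $\dot x=\theta_1+\theta_2x+u$ track $\sin t$. With $e=x-\sin t$ and $u=\cos t-\hat\theta_1-\hat\theta_2x-\frac12e$, the normalized law for $V=\frac12e^2$ gives

$$
\dot e=-\tfrac12e-\tilde\theta_1-\tilde\theta_2x,\qquad 
\dot{\tilde\theta}=\gamma\,\mathrm{sign}(e)\,|e|^{2/r-1}\begin{bmatrix}1\\x\end{bmatrix},\qquad\gamma>0. \tag{1}
$$

The function $Q=\frac r2|e|^{2/r}+\frac1{2\gamma}\|\tilde\theta\|^2$ satisfies $\dot Q=-\frac12|e|^{2/r}$. Hence $|e|^{2/r}\in\mathcal L_1$, as in [1].

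### 2.1. Standard estimation law

Along the reference, the regressor is $[1,\sin t]^\top$, which is PE. For $r=1$, every solution of (1) therefore converges to zero exponentially.

### 2.2. Normalized estimation law

**Proposition 1** (Deceleration in (1)). *Fix $\gamma>0$ and $1<r\le2$. For almost every initial condition, the following holds. If $r<2$, then $\|\tilde\theta(t)\|\asymp t^{-(2-r)/(2r-2)}$. If $r=2$, then $\|\tilde\theta(t)\|$ tends to a positive limit.*

See Section 5.5 for the proof.

**Remark 1** (The mechanism). For $r=2$ and $|a|\le\gamma$, system (1) has the Filippov solution

$$
e(t)=0,\qquad \tilde\theta(t)=\frac{a}{\sqrt{1+\sin^2t}}\begin{bmatrix}-\sin t\\1\end{bmatrix}.
$$

The estimator turns the parameter error quickly enough to keep it orthogonal to the regressor, so the tracking error never reveals it.

For $r<2$, a heuristic version of this picture predicts the exponent. Turning $\tilde\theta$ takes an update of size $\|\tilde\theta\|$, so $|e|^{2/r-1}\approx\|\tilde\theta\|$. This gives $\dot Q\approx-Q^{1/(2-r)}$.

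## 3. Normalized Estimation Laws under Persistent Excitation

Let the plant $\dot x=f(x)+\Delta(x)^\top\theta+B(x)u$, with $x\in\mathbb R^n$ and $\theta\in\mathbb R^p$, track a reference $x_d$. Put $e=x-x_d$ and write $\Delta(t,e)$ for $\Delta(x_d(t)+e)$. For matched uncertainty, a controller that cancels the estimated term produces

$$
\dot e=F(t,e)-\Delta(t,e)^\top\tilde\theta, \tag{2}
$$

where $F$ is the nominal closed loop. We study (2) with the estimation law

$$
\dot{\hat\theta}=\Gamma\,g(V(e))\,\Delta(t,e)\nabla V(e),\qquad\Gamma=\Gamma^\top>0. \tag{3}
$$

In this section $g(V)=V^{1/r-1}$. This is the law of [1, Theorem 3] for a parameter-independent CLF.

**Assumption 1** (Regularity).

(a) $V$ is $C^2$, and $c_1\|e\|^2\le V(e)\le c_2\|e\|^2$ and $\nabla V^\top F\le-\lambda V$ for some $c_1,c_2,\lambda>0$.

(b) $F$ and $\Delta$ are $C^2$, and $F(t,0)=0$. These functions and their derivatives up to order two are bounded for $t\ge0$ and bounded $e$.

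(c) The matrix $\Phi(t):=\Delta(t,0)\in\mathbb R^{p\times n}$ has constant rank $k\ge1$, and its nonzero singular values are bounded away from zero.

**Assumption 2** (PE). There are $T,\mu>0$ such that $\int_t^{t+T}\Phi\Phi^\top ds\ge\mu I$ for all $t\ge0$.

For matched uncertainty, $k$ is at most the number of inputs. Thus $k<p$ whenever there are more parameters than inputs.

Since $\Phi\ne0$, the update (3) is bounded near $e=0$ exactly when $r\le2$. The vanishing degree is therefore $2$, and $1\le r\le2$ is the whole range allowed in [1]. When (3) is discontinuous, we use Filippov solutions [9]. Uniqueness of solutions is not assumed.

**Definition 1** (Fast and slow solutions). A solution is *fast* if $\|e(t)\|+\|\tilde\theta(t)\|\le C\exp(-ct)$ for some $c,C>0$. Otherwise it is *slow*.

For $r=1$, all solutions are fast under Assumptions 1 and 2. This classical fact also follows from Lemma 7 below.

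**Theorem 2** (Exact rates). *Let Assumptions 1 and 2 hold, and let $1<r\le2$.*

1. *If $k=p$, all solutions are fast. If $k<p$, there is an open set of initial conditions, with the origin in its closure, from which all solutions are slow.*

2. *If $r<2$, every slow solution satisfies*
$$
\|\tilde\theta(t)\|\asymp t^{-\beta},\qquad\max_{s\in[t,t+T+2]}\|e(s)\|\asymp t^{-\beta-1},\qquad\beta:=\frac{2-r}{2r-2}.
$$
*For such a solution and $q>0$, we have $\|e\|^q\in\mathcal L_1$ if and only if $q>2-2/r$.*

3. *If $r=2$, then along every slow solution $e\to0$, the quantity $\tilde\theta^\top\Gamma^{-1}\tilde\theta$ has a positive limit, and $\hat\theta$ has no limit. For every solution starting close enough to the origin, $e\to0$ exponentially.*

See Section 5.3 for the proof.

**Remark 2** (Guaranteed and actual integrability). As $r$ increases in $(1,2)$, the exponent $2/r$ guaranteed by the argument of [1] improves. The true threshold $2-2/r$ of a slow solution gets worse. The two meet at the vanishing degree, which is also where parameter convergence is lost.

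We next measure the set $\mathcal F\subset\mathbb R^{n+p}$ of initial conditions at $t=0$ that admit a fast solution. Let $Q=rV^{1/r}+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$. Let $\lambda_0>0$ be any constant such that $\nabla V^\top F\le-\lambda_0V$ for all $t$ and all sufficiently small $e$. One may always take $\lambda_0=\lambda$.

**Theorem 3** (Fast solutions are exceptional). *Let Assumption 1 hold with $k<p$, and let $1<r\le2$.*

1. *For all sufficiently small $a>0$,*
$$
\frac{\operatorname{vol}(\mathcal F\cap\{Q\le a\})}{\operatorname{vol}\{Q\le a\}}\le C\,a^{(r-1)(p-k)/2}.
$$

2. *The whole set $\mathcal F$ has measure zero if*
$$
\tau:=\liminf_{t\to\infty}\Big(-\frac1t\int_0^t\operatorname{tr}\frac{\partial F}{\partial e}(s,0)\,ds\Big)<\frac{\lambda_0}{2}\cdot\frac{r(n+p-k)+k}{r+1}. \tag{4}
$$

See Section 5.4 for the proof.

**Remark 3** (The trace condition). Given $k<p$, condition (4) holds in each of these cases.

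- The state is scalar and $F$ is time invariant. Then $\lambda_0$ can be taken arbitrarily close to $2\tau$.
- $F=Ae$, $V=\frac12e^\top Pe$, $A^\top P+PA=-\lambda P$ and $p\ge n$. Then $\tau=n\lambda/2$, and (4) reduces to $n-k<r(p-k)$.
- $F$ and $V$ are fixed, and $p$ is large enough.

## 4. Estimation Laws with General Normalization

One might try a milder normalization, or add the standard term to the normalized one as in [1, Proposition 2]. The following class covers both attempts.

**Definition 2** (Admissible normalization). A $C^1$ function $g:(0,\infty)\to(0,\infty)$ is *admissible* if it is nonincreasing, $g(0^+)=\infty$, and $\sigma(s):=s\,g(s^2)$ is nondecreasing. We set $\sigma(0):=\sigma(0^+)$.

The value $\sigma(s)$ measures the update caused by an error of size $s$. The powers $V^{1/r-1}$ with $1<r\le2$ are admissible. The Lyapunov argument gives $Vg(V)\in\mathcal L_1$, so $g(0^+)=\infty$ is the condition under which this guarantee improves on $V\in\mathcal L_1$.

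Define the generalized inverse

$$
\psi(y):=\sup\{s\in[0,1]:\sigma(s)\le y\},\qquad\sup\emptyset:=0.
$$

It is nondecreasing, and $\psi(y)\,g(\psi(y)^2)\le y$ whenever $\psi(y)>0$. Hence $\psi(y)\le y/g(1)$, and $\psi(y)=o(y)$ as $y\to0$. If $\sigma(0)=0$, then $\psi(y)>0$ for $y>0$, and we put

$$
G(y):=\int_y^1\frac{ds}{\psi(s)},\qquad h(t):=G^{-1}(t).
$$

The function $h$ decreases to zero. It does so subexponentially, because $\psi(y)=o(y)$ gives $\log(1/h(t))=o(t)$.

**Theorem 4** (Rates for general normalizations). *Let Assumptions 1 and 2 hold, and let $g$ be admissible.*

1. *Part 1 of Theorem 2 holds for $g$.*

2. *If $\sigma(0)=0$, every solution converges to zero. Every slow solution satisfies*
$$c\,h(Ct)\le\|\tilde\theta(t)\|\le C\,h(ct)\quad\text{for large }t.$$

3. *If $\sigma(0)>0$, then along every slow solution $e\to0$, the quantity $\tilde\theta^\top\Gamma^{-1}\tilde\theta$ has a positive limit, and $\hat\theta$ has no limit.*

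See Section 5.2 for the proof.

**Remark 4** (A remedy with memory). Regressor extension [10] supplies a matrix $M(t)\ge0$ together with the signal $M(t)\theta$. Adding $-\Gamma M\tilde\theta$ to the power law gives $\dot Q\le-\lambda V^{1/r}-\tilde\theta^\top M\tilde\theta$. This keeps the guarantee of [1], and restores exponential convergence once $M$ is uniformly positive definite.

## 5. Technical Proofs

Several ingredients have earlier sources. The moving projection below is that of Kato's adiabatic theorem [11]. The cross term in $H$ is a standard device for strict Lyapunov functions, as in [4]. Slow–fast alternatives for damped evolution equations appear in [12]. The avoidance argument in Section 5.4 follows an idea of Aizenman [13].

### 5.1. Three lemmas

Let $g$ be admissible. Linear changes of $e$ and $\tilde\theta$ preserve the form of (2)–(3) and all hypotheses. We may therefore assume $\Gamma=I$ and $\nabla^2V(0)=I$. Put

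$$
\rho=\sqrt V\asymp\|e\|,\qquad w=\rho\,\sigma(\rho),\qquad W=\int_0^Vg(s)\,ds,\qquad Q=W+\tfrac12\|\tilde\theta\|^2.
$$

The two monotonicity conditions give $w\le W\le2w$. For a power law, $W=rw$. For any other $g$ we set $r:=2$, so that $W\le rw$ in all cases. Let $\nu:=\lambda_0/(r+1)$.

The estimation law reads $\dot{\tilde\theta}=\Delta\xi$, where $\xi=\nabla W(e)$ if $e\ne0$, and $\|\xi\|\le\sqrt2\,\sigma(0)$ if $e=0$. In particular, $\|\xi\|\le C\sigma(\rho)$ on bounded sets. Almost everywhere,

$$
\dot Q\le-\lambda w, \tag{5}
$$

and $\lambda$ may be replaced by $\lambda_0$ when $Q$ is small. For $e\neq0$, this is the usual cancellation. At almost every time with $e=0$, we have $\dot e=0$, hence $\Phi^\top\tilde\theta=0$ and $\dot Q=0$. All solutions are therefore bounded and exist for all $t\ge0$.

Let $\Pi=I-\Phi\Phi^+$ be the orthogonal projection onto $\ker\Phi^\top$, and let $K=(\Phi^+)^\top$. A matrix function of constant rank has a differentiable pseudoinverse, with derivative polynomial in $\Phi,\dot\Phi,\Phi^+$ and their transposes [14]. By Assumption 1, $\Pi$, $K$ and their first two derivatives are thus bounded. Moreover,

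$$
K\Phi^\top=I-\Pi,\qquad\Pi\Phi=0,\qquad\Pi K=0,\qquad\|\Phi^\top K\|\le1.
$$

We separate the visible part $v$ of the parameter error from a corrected invisible part $\zeta$:

$$
v=(I-\Pi)\tilde\theta,\qquad\zeta=\Pi\tilde\theta+\dot\Pi Ke,\qquad z=\|\zeta\|.
$$

The energy of the pair $(e,v)$, and a modified version of it, are

$$
E=W+\tfrac12\|v\|^2,\qquad H=Q-\tfrac12z^2+\tfrac\nu2\,\tilde\theta^\top Ke.
$$

**Lemma 5** (Energy splitting). *Under Assumption 1, as $Q\to0$,*

$$
\rho=o(\sqrt E),\qquad Q\asymp E+z^2,\qquad\dot z=O(\rho),
$$
$$
H=E+o(E)+O(z\rho),\qquad\dot H\le-\nu E+o(E)+O(z\rho).
$$

*The estimates are uniform over time and over solutions, and those for derivatives hold almost everywhere. In particular, $z\rho=o(Q)$.*

*Proof.* We have $\rho^2=w/g(V)\le E/g(V)=o(E)$. Also $Q=E+\frac12\|\Pi\tilde\theta\|^2$ and $\|\Pi\tilde\theta\|=z+O(\rho)$. This proves the first two estimates.

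Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$ and $\dot\Pi K=\Pi\dot\Pi K$. Hence $\Pi\zeta=\zeta$ and $\zeta^\top\dot\Pi\zeta=0$. From (2)–(3),

$$
K\dot e=-v+O(\rho),\qquad\Pi\dot{\tilde\theta}=\Pi(\Delta-\Phi)\xi=O(\rho).
$$

It follows that $\dot\zeta=\dot\Pi(\tilde\theta-v)+O(\rho)=\dot\Pi\zeta+O(\rho)$. Thus $\dot z=O(\rho)$.

Since $\tilde\theta^\top Ke=v^\top Ke$, we have $H-E=O(z\rho+\rho^2+\|v\|\rho)$. The last two terms are $o(E)$.

Finally, $\|\tilde\theta\|\le\|v\|+z+C\rho$, so

$$
\frac{d}{dt}\big(\tilde\theta^\top Ke\big)=-\|v\|^2+\xi^\top\Phi^\top Ke+O(z\rho+\rho^2+\|v\|\rho).
$$

Because $\nabla^2V(0)=I$, the middle term is at most $\|\xi\|\|e\|=(2+o(1))w$. Combining this with (5) gives

$$
\dot H\le-(\lambda_0-\nu)w-\tfrac\nu2\|v\|^2+o(E)+O(z\rho).
$$

The claim follows from $(\lambda_0-\nu)w=\nu rw\ge\nu W$. ∎

**Lemma 6** (A trapping region). *Under Assumption 1, for sufficiently small $\varepsilon_0>0$, the open set*

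$$\mathcal T=\{(t,e,\tilde\theta):Q<\varepsilon_0,\ H<z^2\}$$

*has the following properties.*

*(a) We have $z>0$ on $\mathcal T$. A solution that enters $\mathcal T$ stays there and is slow. If $\sigma(0)=0$, it satisfies $\|\tilde\theta(t)\|\ge c\,h(Ct)$ for large $t$. If $\sigma(0)>0$, it satisfies $\liminf\|\tilde\theta(t)\|>0$.*

*(b) A solution with $Q(t_1)<\varepsilon_0$ that never enters $\mathcal T$ is fast. It satisfies $Q(t)=O(\exp(-\nu't))$ for every $\nu'<\nu$. With $C$ independent of the solution, it also satisfies*

$$
Q(s)\le C\,Q(t)\exp(-\nu(s-t)/2),\qquad s\ge t\ge t_1. \tag{6}
$$

*Proof.* (a) Let $Y=z^2-H$. Lemma 5 gives $Y=z^2-E+o(Q)$ and $\dot Y\ge\nu E-o(Q)$. For small $\varepsilon_0$, therefore,

$$
\dot Y+\tfrac\nu2Y\ge\tfrac\nu2(E+z^2)-o(Q)\ge0.
$$

So $Y$ stays positive, and $\mathcal T$ is forward invariant.

On $\mathcal T$, we have $Q>0$ and $E\le z^2+o(Q)$. Hence $Q\asymp z^2>0$ and $\|\tilde\theta\|\ge z-C\rho\ge z/2$. The function $Z=z^2-\frac12H$ satisfies $\frac12z^2\le Z\le Cz^2$. By Lemma 5 and $E\ge\rho\sigma(\rho)$,

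$$
\dot Z\ge\tfrac\nu4E-Cz\rho\ge\tfrac\nu4\,\rho\,\big(\sigma(\rho)-C_1z\big).
$$

We may assume $\rho\le1$ on $\mathcal T$. The right-hand side can then be negative only if $\rho\le\psi(C_1z)$. Consequently,

$$
\dot Z\ge-Cz\,\psi(C_1z).
$$

If $\sigma(0)>0$, then $\psi(C_1z)=0$ for small $\varepsilon_0$, so $Z$ is nondecreasing. If $\sigma(0)=0$, then $y=\sqrt Z$ satisfies $\dot y\ge-C_2\psi(C_2y)$. Thus $G(C_2y(t))$ grows at most linearly, and $y(t)\ge c\,h(Ct)$ for large $t$. In both cases the stated lower bound follows, and the solution is slow.

(b) Now $z^2\le H=E+o(Q)$ for $t\ge t_1$. Hence $Q\asymp E\asymp H$ and $\dot H\le-(\nu-o(1))H$. For small $\varepsilon_0$, this gives (6). The $o(1)$ term then tends to zero along the solution, which gives every rate $\nu'<\nu$. The solution is fast because $\|e\|^2+\|\tilde\theta\|^2\le CQ$. ∎

**Lemma 7** (Dissipation under PE). *Let Assumptions 1 and 2 hold, let $\sigma(0)=0$, and put $\ell=T+2$. For every solution there is $c>0$ such that*

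$$
D(t):=\int_t^{t+\ell}w\,ds\ \ge\ c\,y\,\psi(cy),\qquad y:=\sqrt{Q(t+\ell)}, \tag{7}
$$

*for all $t\ge0$. Moreover, $\sqrt{Q(t)}\le C\,h(ct)$ for large $t$.*

*Proof.* Let $\mathcal I=[t,t+\ell]$, $J=\int_{\mathcal I}\sigma(\rho)\,ds$ and $a=\tilde\theta(t)$. Then $\|\tilde\theta-a\|\le CJ$ on $\mathcal I$. Also $\int_{\mathcal I}\|e\|\,ds\le CJ$, since $g$ is bounded below on bounded sets.

Choose a $C^1$ function $\chi:\mathcal I\to[0,1]$ with $|\dot\chi|\le2$ that vanishes at the endpoints and equals $1$ on $[t+1,t+1+T]$. By (2), $\Phi^\top a=-\dot e+O(\|e\|+J)$ on $\mathcal I$. PE and integration by parts give

$$
\mu\|a\|^2\le\int_{\mathcal I}\chi\,a^\top\Phi\Phi^\top a\,ds\le\int_{\mathcal I}\frac{d}{ds}\big(\chi a^\top\Phi\big)\,e\,ds+C\|a\|J\le C\|a\|J.
$$

Hence $\|\tilde\theta\|\le CJ$ on $\mathcal I$. Since $Q$ is nonincreasing,

$$
y^2\le\frac1\ell\int_{\mathcal I}Q\,ds\le C(D+J^2).
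$$

For any $b>0$, we have $\sigma(\rho)\le\sigma(b)+w/b$. Therefore

$$
y\le C_1\big(\sqrt D+\sigma(b)+D/b\big).
$$

If $y>0$, take $b=\psi(y/(2C_1))$, so that $C_1\sigma(b)\le y/2$. Then $D\ge c\min(y^2,yb)$. Since $b\le Cy$, this proves (7).

Now put $y_j=\sqrt{Q(j\ell)}$. We may assume that all $y_j$ are positive. By (5) and (7),

$$
y_j^2-y_{j+1}^2\ge c\,y_{j+1}\psi(cy_{j+1}).
$$

If $y_{j+1}\ge y_j/2$, dividing by $y_j+y_{j+1}$ gives $y_j-y_{j+1}\ge c_0\psi(c_0y_j)$ for a small fixed $c_0>0$. If $y_{j+1}<y_j/2$, the same inequality follows from $\psi(y)\le Cy$. Since $\psi$ is nondecreasing,

$$
G(c_0y_{j+1})-G(c_0y_j)\ge c_0^2.
$$

Summing over $j$ and using the monotonicity of $Q$ proves the last claim. ∎

This proof does not use $g(0^+)=\infty$. For $g\equiv1$, it gives $h(t)=\exp(-t)$, which is the classical result.

### 5.2. Proof of Theorem 4

Suppose $\sigma(0)=0$. Lemma 7 gives $Q\to0$ and the upper bound in part 2. By Lemma 6(b), a slow solution must enter $\mathcal T$. Lemma 6(a) then gives the lower bound.

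Suppose $\sigma(0)>0$. Since $w\in\mathcal L_1$ and $\dot e$ is bounded, Barbalat's lemma gives $e\to0$. The function $\dot e$ is uniformly continuous, so also $\dot e\to0$. By (2),

$$
\Phi^\top\tilde\theta\to0. \tag{8}
$$

Moreover, $\frac12\|\tilde\theta\|^2\to Q_\infty:=\lim Q$. If $Q_\infty=0$, the solution never enters $\mathcal T$ by Lemma 6(a), so it is fast by Lemma 6(b). Every slow solution thus has $Q_\infty>0$. If $\tilde\theta$ had a limit, then (8) and PE would force that limit to be zero. This proves part 3.

If $k=p$, then $z\equiv0$ and $\mathcal T$ is empty. Also $Q\to0$, by Lemma 7 or by (8). All solutions are therefore fast. If $k<p$, take $e=0$ and any small nonzero $\tilde\theta\in\ker\Phi(0)^\top$. At such a point $H=0<z^2$, so the section of $\mathcal T$ at $t=0$ is the required open set. ∎

### 5.3. Proof of Theorem 2

Part 1 follows from Theorem 4. For a power law, $\sigma(s)=s^{2/r-1}$ and $\rho\le E^{r/2}$.

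Let $r<2$. Then $\psi(y)=y^{1+1/\beta}$ on $[0,1]$, and $h(t)=(1+t/\beta)^{-\beta}$. By Theorem 4 and Lemma 7, a slow solution satisfies $\|\tilde\theta\|\asymp\sqrt Q\asymp t^{-\beta}$.

Put $m=2/(2-r)$. Young's inequality gives $z\rho\le\delta E+C_\delta z^m$ for every $\delta>0$. For large $t$, Lemma 5 therefore yields

$$
E\le2H+Cz^m,\qquad H\le2E+Cz^m,\qquad\dot H\le-\tfrac\nu4H+Cz^m.
$$

Here $z^m\le Ct^{-\beta m}=Ct^{-1/(r-1)}$. Integrating the last inequality gives $H\le Ct^{-1/(r-1)}$, and the same bound follows for $E$. Hence

$$
\|e(t)\|\le Ct^{-r/(2r-2)}=Ct^{-\beta-1}.
$$

In the other direction, (7) gives

$$
\int_t^{t+\ell}\|e\|^{2/r}ds\ge c\,t^{-2\beta-1}=c\,\big(t^{-\beta-1}\big)^{2/r}.
$$

Together, these bounds show that $\|e\|\ge ct^{-\beta-1}$ on a subset of $[t,t+\ell]$ whose measure is bounded below. This proves the envelope estimate. It also gives $\int_t^{t+\ell}\|e\|^qds\asymp t^{-q(\beta+1)}$ for every $q>0$. Thus $\|e\|^q\in\mathcal L_1$ exactly when $q>1/(\beta+1)=2-2/r$.

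Let $r=2$. The first assertion of part 3 follows from Theorem 4. Since $\rho\le E$, we have $z\rho=o(E)$ as $Q\to0$. For small $Q$, Lemma 5 gives $H\asymp E$ and $\dot H\le-\frac\nu2H$. Hence $e\to0$ exponentially. ∎

### 5.4. Proof of Theorem 3

**Step 1: Fast solutions lie in a thin set.** A fast solution never enters $\mathcal T$, and its $z$ tends to zero. Whenever $Q(t)<\varepsilon_0$, Lemma 5 and (6) give

$$
z(t)\le C\int_t^\infty\rho\,ds\le C\,Q(t)^{r/2}.
$$

If $Q(t)\le a<\varepsilon_0$, the solution therefore lies at time $t$ in

$$
\mathcal B_t(a)=\big\{\|e\|+\|\Pi(t)\tilde\theta\|\le Ca^{r/2},\ \|v\|\le\sqrt{2a}\big\}.
$$

We have $\operatorname{vol}\mathcal B_t(a)\le Ca^d$, where $d=\frac12\big(r(n+p-k)+k\big)$. On the other hand, $\operatorname{vol}\{Q\le a\}\asymp a^{(rn+p)/2}$. Taking $t=0$ proves part 1.

For part 2, we show that these sets shrink faster than the flow can contract volume. The vector field is not Lipschitz at $e=0$, so we first justify the use of Liouville's formula.

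**Step 2: Uniqueness away from $\Sigma=\{e=0,\ v=0\}$.** The vector field is $C^1$ where $e\ne0$. Suppose that two solutions leave the same point at time $t_0$, with $e=0$ and $b=-\Phi(t_0)^\top\tilde\theta\ne0$. Both satisfy $e(t_0+s)=sb+o(s)$. For small $s>0$, the segment joining their values of $e$ thus has distance at least $s\|b\|/2$ from the origin.

Let $N(s)$ be the largest distance between their values of $\tilde\theta$ on $[t_0,t_0+s]$. By Gronwall's inequality, their values of $e$ differ by at most $CsN(s)$. Since $\|\nabla^2W(e)\|\le C/\|e\|$ near zero, their values of $\dot{\tilde\theta}$ differ by at most $CN(s)$. Hence $N(s)\le CsN(s)$, and $N(s)=0$ for small $s$.

All solutions from a given initial condition therefore coincide until the first time $t^*\in[0,\infty]$ at which they meet $\Sigma$.

**Step 3: A volume inequality.** The right-hand side of (3) does not depend on $\tilde\theta$. So the divergence of the closed loop does not depend on $g$, and on bounded sets it is

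$$
\mathcal D=\operatorname{div}_e\big(F-\Delta^\top\tilde\theta\big)=\operatorname{tr}\frac{\partial F}{\partial e}(t,0)+O(\|e\|+\|\tilde\theta\|).
$$

Let $\mathcal A$ be a set of initial conditions whose solutions are unique on $[0,t]$, satisfy $\int_0^t\mathcal D\,ds\ge-L$, and lie in a compact set $\mathcal B$ at time $t$. We claim that

$$
\operatorname{vol}\mathcal A\le\exp(L+1)\operatorname{vol}\mathcal B. \tag{9}
$$

Replace $g$ by $g_j(V)=(V+1/j)^{1/r-1}$. The resulting systems are $C^1$ and have divergence $\mathcal D$. Along their solutions, $r(V+1/j)^{1/r}+\frac12\|\tilde\theta\|^2$ is nonincreasing. Since also $g_j\le g$, the solutions from a fixed initial condition are bounded and Lipschitz, uniformly in $j$.

Every subsequential uniform limit solves the original system. Indeed, $g_j\nabla V$ converges to $\nabla W$ at times when the limit has $e\neq0$. At the remaining times, any weak limit has norm at most $\sqrt2\,\sigma(0)$. For initial conditions in $\mathcal A$, uniqueness then gives uniform convergence of the whole sequence on $[0,t]$.

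Let $\mathcal B^\delta$ be the open $\delta$-neighborhood of $\mathcal B$. Let $\mathcal A_j$ be the set of points that the $j$th flow maps into $\mathcal B^\delta$ at time $t$, with Jacobian greater than $\exp(-L-1)$. The flow is injective, so $\operatorname{vol}\mathcal A_j\le\exp(L+1)\operatorname{vol}\mathcal B^\delta$. By Liouville's formula, $\mathcal A\subset\liminf_j\mathcal A_j$. Fatou's lemma and $\delta\to0$ give (9).

**Step 4: Almost every solution avoids $\Sigma$.** The initial conditions with $t^*=0$ form a null set. Fix $R>0$, and consider those with $Q(0)\le R$ and $0<t^*\le R$. Along their solutions, $(e,v)$ is uniformly Lipschitz and $\mathcal D$ is uniformly bounded.

Divide $(0,R]$ into $N$ equal intervals, each open on the left. At the left endpoint of the interval containing $t^*$, the solution lies in

$$\{\|e\|+\|v\|\le C/N,\ Q\le R\}.$$

This set has volume $O(N^{-n-k})$. By (9), the initial conditions under consideration have volume $O(N^{1-n-k})$. Since $n+k\ge2$, letting $N\to\infty$ shows that they form a null set. As $R$ is arbitrary, almost every initial condition has a unique solution for all time.

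**Step 5: Conclusion.** Condition (4) says that $\tau<\nu d$. Choose $\nu'\in(0,\nu)$ with $\tau<\nu'd$. For $M\in\mathbb N$, let $\mathcal F_M$ be the set of initial conditions whose solution is unique and satisfies $Q(t)\le M\exp(-\nu't)$ for all $t$. By Lemma 6(b) and Step 4, these sets cover $\mathcal F$ up to a null set.

On $\mathcal F_M$, the integral $\int_0^\infty(\|e\|+\|\tilde\theta\|)\,dt$ is uniformly bounded. For large $t$, we apply (9) with $\mathcal B=\mathcal B_t(M\exp(-\nu't))$ and obtain

$$
\operatorname{vol}\mathcal F_M\le C_M\exp\Big(-\int_0^t\operatorname{tr}\frac{\partial F}{\partial e}(s,0)\,ds-\nu'd\cdot t\Big).
$$

The right-hand side has lower limit zero as $t\to\infty$. Every $\mathcal F_M$ is therefore null, and so is $\mathcal F$. ∎

### 5.5. Proof of Proposition 1

System (1) has the form (2)–(3) with $F=-e/2$, $\Gamma=2^{1/r-1}\gamma I$ and $\Phi=[1,\sin t]^\top$. Assumptions 1 and 2 hold with $n=k=1$, $p=2$, $\lambda=1$ and $T=2\pi$. Condition (4) becomes $1<(2r+1)/(r+1)$, which is true. Theorems 2 and 3 give the claim. ∎

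## 6. Illustrative Examples

The rates in this section are deduced from the theorems above.

**Example 1** (Unknown stiffness and damping). Let the plant

$$\dot x_1=x_2,\qquad\dot x_2=\theta_1x_1+\theta_2x_2+u$$

track $x_d=[\sin t,\cos t]^\top$, with $u=-\sin t-\hat\theta^\top x-2e_1-2e_2$. Then $F=Ae$, and we take $V=\frac12e^\top Pe$, where

$$
A=\begin{bmatrix}0&1\\-2&-2\end{bmatrix},\qquad P=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad A^\top P+PA=-2P.
$$

The regressor $\Phi=x_d\,[0,1]$ is PE and has rank one. Condition (4) holds for $1<r\le2$ by Remark 3. For every $\Gamma>0$ and almost every initial condition, the errors behave as follows.

| $r$ | Parameter error | Tracking error envelope |
|---|---|---|
| $1$ | exponential | exponential |
| $4/3$ | $t^{-1}$ | $t^{-2}$ |
| $3/2$ | $t^{-1/2}$ | $t^{-3/2}$ |
| $9/5$ | $t^{-1/8}$ | $t^{-9/8}$ |
| $2$ | does not tend to zero | tends to zero |

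**Example 2** (Standard plus normalized update). Let $g(V)=1+V^{1/r-1}$ with $1<r<2$. This gain is admissible, and $\psi(y)\asymp y^{1+1/\beta}$ near zero. Under Assumptions 1 and 2 with $k<p$, slow solutions exist and satisfy $\|\tilde\theta\|\asymp t^{-\beta}$. Keeping the standard term leaves the exponent unchanged.

**Example 3** (Logarithmic normalization). Let $g(V)=2+\log(1+1/V)$. This gain is admissible because $g+2Vg'\ge0$. Near zero, $\psi(y)\asymp y/\log(1/y)$. Under the same assumptions, slow solutions exist and satisfy $\log(1/\|\tilde\theta(t)\|)\asymp\sqrt t$. Even a logarithmic normalization loses exponential convergence.

## 7. Conclusions and Future Directions

We classified the solutions of normalized estimation laws in smooth tracking loops with a parameter-independent CLF and a PE regressor of constant rank. If the rank is smaller than the number of parameters, normalization lets the parameter error follow the moving kernel of $\Phi^\top$. For $1<r<2$, this slows learning to an exact polynomial rate. At the vanishing degree, it prevents parameter convergence. The integrability guarantee of [1] remains valid throughout, so a stronger guarantee of this type can coexist with slower convergence.

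We have not determined whether the trace condition (4) can be removed from the almost-everywhere statement. Other open cases are regressors whose rank changes, references with jumps, and the parameter-dependent CLFs used for unmatched uncertainty.
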